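# Loss of private variance and an all-or-nothing transition in variational estimates of neuronal noise correlations

Claude

*Autonomous unpublished manuscript*

**Abstract** Noise correlations can be defined through the covariance of a latent Gaussian input that drives Bernoulli spiking, and estimated by Pólya-Gamma variational inference. We ask what this estimator converges to as the recording grows longer, with the prior held fixed. First, for arbitrary spike trains and at every fixed point, a neuron's estimated private variance tends to zero, provided that its fitted log-odds stay bounded in mean square and that either its baseline is fitted or its baseline and firing rate are low enough. Second, for exactly observed, i.i.d. spontaneous activity that is sparse enough relative to the population size, the entire estimated covariance tends to zero. The reported correlations then converge to an explicit matrix that still depends on the prior. Third, for such activity in an equicorrelated population with a known baseline spike probability $p\to0$ and at most $\mathrm{polylog}(1/p)/p$ neurons, the global optimum has a sharp transition at an explicit multiple of $\log(1/p)/p$ neurons. Below it, the reported correlations approach those of the square root of the prior scale matrix. Above it, their mean square approaches one, even when the neurons are independent.

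## Introduction

Noise correlations describe how much of a neuron's variability is shared with other neurons and how much is its own (*Cohen and Kohn, 2011*). *Rupasinghe et al., 2021* define them through a latent Gaussian input to a Bernoulli spiking model. They estimate the input covariance by mean-field variational inference, using Pólya-Gamma augmentation (*Polson et al., 2013*) and an inverse Wishart prior. Their performance guarantee concerns exact maximum likelihood, with an input that stays constant over long windows. The algorithm itself maximizes an evidence lower bound (ELBO) and fits a new input in every frame. This leaves open what the algorithm measures when it is given unlimited data.

The Pólya-Gamma bound coincides with the quadratic bound of *Jaakkola and Jordan, 2000* (*Durante and Rigon, 2019*), and such bounds are known to bias parameter estimates toward regions where they are tight (*Turner and Sahani, 2011*). The closest earlier work is *Marlin et al., 2011*, who showed numerically that quadratic bounds give poor covariance estimates in this model class, including a scalar example with estimated variance zero. In item response theory, the same bound is consistent in a high-dimensional factor model limit (*Cho et al., 2021*) but biased in simulations (*Ma et al., 2023*). *Westling and McCormick, 2019* show that variational estimators converge, under regularity conditions, to the maximizer of a profiled objective. They note that this objective often has no closed form in generalized linear mixed models. Variational thresholds are known for Gaussian matrix factorization (*Nakajima et al., 2013*) and for topic models (*Ghorbani et al., 2019*). We know of no earlier result that locates the limit for a Bernoulli-logistic model with unrestricted covariance.

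Here we prove three such results: (1) a finite-sample bound on the estimated private variance at every fixed point, for fitted baselines or sparse firing; (2) the exact limit of the reported correlations when the covariance estimate for spontaneous activity collapses, with a condition under which every fixed point collapses; and (3) a sharp threshold for the global optimum in sparse, spontaneously active, equicorrelated populations. In the third result the optimization runs over all covariance matrices, with no assumption of symmetry, rank or boundedness on the estimate.

## Results

We first recall the estimator, and then treat arbitrary fixed points, collapsed fixed points and global optima in turn.

### Model and estimator

There are $N$ neurons and $M$ frames, pooled over trials. With $\phi(x)=1/(1+e^{-x})$, the model is

$$x_t\sim\mathcal N(\mu,\Sigma_x),\qquad n_{t,j}\sim \mathrm{Bernoulli}\big(\phi(x_{t,j}+(D^\top s_t)_j)\big).$$

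Frames are independent, and spikes are conditionally independent given $x_t$. The stimulus $s_t$ and baseline $\mu$ are supplied to the algorithm. The prior on $\Sigma_x$ is inverse Wishart with scale $\psi\succ0$ and $\nu>N-1$ degrees of freedom.

Write $\langle\cdot\rangle$ for the average over frames, and omit the frame index. Put

$$\kappa=n-\tfrac12\mathbf 1,\qquad a=\mu+D^\top s,\qquad \omega(c)=\frac{\tanh(c/2)}{2c},\qquad \omega(0)=\tfrac14 .$$

A *fixed point* of the updates of *Rupasinghe et al., 2021* is a solution of

$$Q=(\Omega+\Sigma^{-1})^{-1},\quad m=\Sigma g,\quad \eta=a+m,\quad g=\kappa-\Omega\eta,\quad c_j=(\eta_j^2+Q_{jj})^{1/2} \tag{1}$$

in every frame, where $\Omega=\mathrm{diag}(\omega_j)$ and $\omega_j=\omega(c_j)$, together with

$$(M+\nu)\Sigma=\psi+M\langle Q+mm^\top\rangle,\qquad \langle gs^\top\rangle=0. \tag{2}$$

In their notation, $\Sigma=\mathbf P_x/\gamma_x$ and $m=\mathbf m_{\mathbf x}-\boldsymbol\mu_x$. Their covariance estimate is a scalar multiple of $\Sigma$, so the reported correlations are

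$$\widehat R_{ij}=\mathrm{corr}(\Sigma)_{ij}:=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}.$$

These equations describe their Algorithm 2, which takes spikes as input. They also hold at fixed points of their fluorescence-based Algorithm 1, with $n$ equal to the putative spikes.

### Private variance at an arbitrary fixed point

The estimated *private variance* of neuron $j$ is $v_j=1/(\Sigma^{-1})_{jj}$, the variance of its input given all other inputs. Let $r_j=\langle n_j\rangle$, and let $\bar c_j=\langle c_j^2\rangle^{1/2}$ be the root mean square of its fitted log-odds. Let $\psi_-$ and $\psi_+$ be the smallest and largest eigenvalues of $\psi$.

**Theorem 1 (Loss of private variance).** *Let the data $n_t\in[0,1]^N$ and the stimuli be arbitrary. Suppose that $M\ge4\nu^2/\psi_-$, and put $\varepsilon_M=\psi_+/\sqrt{M\psi_-}$. The following hold at every fixed point, for every neuron $j$.*

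*(a) If the baseline is fitted, meaning that one coordinate of $s_t$ is identically one, then for an absolute constant $C_0$,*
$$\min(v_j,1)^2\le C_0(1+\bar c_j)\,\varepsilon_M .$$

*(b) Whether or not the baseline is fitted, if $\mu_j\le-2$ then*
$$\min(v_j,1)\,\big(\omega(\bar c_j)-|\mu_j|r_j\big)\le3\varepsilon_M .$$

*Proof.* See Appendix 1. ∎

#### Remark 1: Consequences for long recordings

By Equation 2 and Minkowski's inequality, $\bar c_j\le\langle a_j^2\rangle^{1/2}+((1+\nu/M)\Sigma_{jj})^{1/2}$. With a fitted baseline, bounded stimuli and a fixed prior, any bounded sequence of estimates $(\Sigma,D)$ therefore has $v_j\to0$ for all $j$. Such a sequence cannot converge to a nonsingular covariance, at any firing rate.

For a pair of neurons, $v_1=\Sigma_{11}(1-\widehat R_{12}^2)$. Every limit thus has a zero variance or a correlation of $\pm1$. Part (b) gives the same conclusions for a fixed baseline whenever $\omega(\bar c_j)-|\mu_j|r_j$ stays above a positive constant.

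### Collapse and persistence of the prior

From here on we make two assumptions.

*Assumption (1).* There is no stimulus, and the spikes are observed exactly. The vectors $n_t$ are i.i.d. with some law on $\{0,1\}^N$, and $-A\le\mu_j\le0$ for all $j$.

*Assumption (2).* The recording length $M$ tends to infinity while this law, $N$, $\mu$, $\psi$ and $\nu$ stay fixed.

Now let $r_j=\mathbb En_j$ and $p_j=\phi(\mu_j)$. With $\|\cdot\|$ the operator norm, define

$$C_{ij}=\mathbb E(n_i-p_i)(n_j-p_j),\qquad K=\mathrm{diag}\big(\omega(|\mu_j|)\big)-C,\qquad \beta=\|C\|+\max_j\{(A+1)r_j+p_j\}.$$

**Theorem 2 (The collapsed limit).** *Under Assumptions (1–2), the following hold almost surely.*

*(a) If $K\succ0$, there is a sequence of local maximizers of the ELBO with $\Sigma\to0$. Moreover, every sequence of fixed points with $\Sigma\to0$ satisfies*

$$\sqrt M\,\Sigma\to X:=\psi^{1/2}\big(\psi^{1/2}K\psi^{1/2}\big)^{-1/2}\psi^{1/2},\qquad \widehat R\to\mathrm{corr}(X). \tag{3}$$

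*If $K$ has a negative eigenvalue, no sequence of fixed points tends to zero.*

*(b) If $8\beta(N+A+3)<1$, then $K\succ0$ and every sequence of fixed points satisfies Equation 3.*

*Proof.* See Appendix 2. ∎

#### Remark 2: Normalization conceals the collapse

The matrix $X$ is the geometric mean of $\psi$ and $K^{-1}$ (*Bhatia, 2007*). The covariance estimate vanishes, but its normalization converges to an ordinary-looking correlation matrix in which the prior retains its influence.

The cause is visible in $K$. The bound penalizes uncertainty in the input with curvature $\omega(|\mu_j|)$, whereas the likelihood has curvature $p_j(1-p_j)$. At $\mu_j=-4.5$, these are about $0.109$ and $0.011$.

### An all-or-nothing transition in population size

We next ask whether more neurons and perfect optimization repair the estimate.

*Assumption (3).* The spikes follow the model with $\mu=-A\mathbf 1$, and the algorithm is given this baseline. For constants $\tau>0$ and $b\ge1$, we have $(\Sigma_x)_{jj}\le\tau$ and $2\le N\le A^be^A$.

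Write $p=\phi(-A)$. Let $\mathcal D$ be the Kullback-Leibler (KL) divergence of the law of one frame from $\mathrm{Bernoulli}(p)^{\otimes N}$.

The population is *equicorrelated* if $\Sigma_x=\tau\{(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\}$ with $0\le\rho\le1$. In this case, for independent standard normal variables $\xi$ and $\xi'$, define

$$\bar p(\xi)=\mathbb E_{\xi'}\,\phi\big(-A+\sqrt{\tau\rho}\,\xi+\sqrt{\tau(1-\rho)}\,\xi'\big),\qquad d=\mathbb E\,\mathrm{KL}\big(\mathrm{Bernoulli}(\bar p(\xi))\,\|\,\mathrm{Bernoulli}(p)\big).$$

**Theorem 3 (All or nothing).** *There are constants $C_1$ and $A_0$, depending only on $\tau$ and $b$, with the following property. Under Assumptions (1–3) with $A\ge A_0$, almost surely every sequence of global maximizers of the ELBO behaves as follows.*

*(a) If $\mathcal D\le A/2-C_1\log A$, then Equation 3 holds and*
$$\lim_{M\to\infty}\ \max_{i,j}\big|\widehat R_{ij}-\mathrm{corr}(\psi^{1/2})_{ij}\big|\le C_1A^{b+1}e^{-A}.$$
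*For an equicorrelated population, this applies whenever $Nd\le A/2-C_1\log A$.*

*(b) If the population is equicorrelated and $Nd\ge A/2+C_1\log A$, then*
$$\liminf_{M\to\infty}\ \frac1{N(N-1)}\sum_{i\ne j}\widehat R_{ij}^{\,2}\ge1-\frac{C_1\log A}{A}.$$

*For fixed $\tau$ and $\rho$, the critical size $N_c=A/(2d)$ satisfies, as $A\to\infty$,*

$$N_c\sim\frac{\log(1/p)}{2\iota\,p},\qquad \iota=1+e^{\tau/2}\Big(\frac{\tau(1+\rho)}2-1\Big)>0. \tag{4}$$

*Proof.* See Appendix 3. ∎

#### Remark 3: The true correlation only moves the threshold

Take $\psi$ diagonal, and let first $M$ and then $A$ tend to infinity within Assumption (3). For any fixed $\epsilon>0$, the mean squared reported correlation tends to $0$ when $N\le(1-\epsilon)N_c$ and to $1$ when $N\ge(1+\epsilon)N_c$. Its true value is $\rho^2$.

The case $\rho=0$ is included. Independent input fluctuations raise the firing rates above $p$, and the ELBO prefers to explain this excess with one shared input. That input gains about $Nd$ nats per frame and costs about $\frac12\log N$, as in the dimension penalty of *Schwarz, 1978*. The main work in the proof is to show that every nonzero maximizer pays essentially this cost.

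#### Remark 4: Three population scales

For any $\Sigma_x$ with diagonal at most $\tau$, we have $\|C\|=O(p+Np^2)$ (Appendix 3). For small $p$, Theorem 2 then shows that all fixed points collapse up to a size of order $1/(p\log(1/p))$. A collapsed local optimum persists at least up to order $1/(p^2\log(1/p))$. In equicorrelated populations the global optimum switches between these two scales. Just above $N_c$, the same data therefore support two optima with opposite reports.

## Discussion

In the regimes studied here, longer recordings do not remove the error of the variational estimator. In Theorem 3 the model is correct, the baseline is known, the spikes are exact and the optimization is global. The error comes from the variational approximation alone.

The data in that setting do determine $\Sigma_x$. The derivative of $\mathbb En_j$ with respect to $(\Sigma_x)_{jj}$ is $\frac12\mathbb E\phi''(x_j)$, which is positive when $\mu_j<0$. The derivative of $\mathbb En_in_j$ with respect to $(\Sigma_x)_{ij}$ is $\mathbb E\phi'(x_i)\phi'(x_j)>0$ (*Price, 1958*). Matching rates and then coincidences is therefore consistent, as it is for the dichotomized Gaussian model (*Macke et al., 2009*). Our results do not contradict the maximum likelihood guarantee of *Rupasinghe et al., 2021*.

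Several limitations apply. The theorems concern converged solutions, and the limits assume a fixed prior. They do not cover early stopping or a prior whose weight grows in proportion to $M$. Theorem 1 applies to fluorescence data only when the putative spikes lie in $[0,1]$, and Theorems 2 and 3 exclude stimuli. The constants are not optimized, so Equation 4 is not a numerical prediction at moderate firing rates.

We have not reanalyzed any recordings, and a collapsed estimate can still carry qualitative information. With equal baselines $-A$ and $\psi\propto I$, Equation 3 gives off-diagonal correlations $C_{ij}/(2\omega(A))$ to first order in $\|C\|/\omega(A)$. The pattern of the spike moments survives, although the magnitudes do not estimate the latent correlations. A practical check is to inspect the unnormalized estimate as the recording is lengthened, since collapse makes it shrink as $M^{-1/2}$.

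## Materials and methods

### Identities at a fixed point

Equation 1 gives $\Sigma^{-1}Q=I-\Omega Q$ and $\Sigma^{-1}Q\Sigma^{-1}=\Sigma^{-1}-\Omega+\Omega Q\Omega$. Multiplying the first part of Equation 2 by $\Sigma^{-1}$ on both sides, or on the left only, yields

$$\langle\Omega-\Omega Q\Omega-gg^\top\rangle=\frac{\Sigma^{-1}\psi\Sigma^{-1}-\nu\Sigma^{-1}}M, \tag{5}$$

$$\langle\Omega Q-gm^\top\rangle=\frac{\Sigma^{-1}\psi-\nu I}M. \tag{6}$$

The left side of Equation 5 is at most $I/4$. Testing it on a top eigenvector of $\Sigma^{-1}$ gives $\psi_-\|\Sigma^{-1}\|^2-\nu\|\Sigma^{-1}\|\le M/4$. Hence

$$\|\Sigma^{-1}\|\le\sqrt{M/\psi_-}\qquad\text{when } M\ge4\nu^2/\psi_-. \tag{7}$$

We will use three elementary facts about $\omega$. The expansion $\omega(c)=\sum_{i\ge1}2/(c^2+(2i-1)^2\pi^2)$ shows that it is decreasing and convex as a function of $c^2$. The bound $\tanh y\ge y/(1+y)$ gives $\omega(c)\ge1/(4+2c)$. Finally, $u_j:=\frac12-\omega_jc_j$ equals $\phi(-c_j)$. Since $|\eta_j|\le c_j$, it follows that

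$$\pi_j:=n_j-g_j=\tfrac12+\omega_j\eta_j\in[u_j,1-u_j].$$

### The profiled objective

Adopt Assumption (1). Write the input as $x=\mu+\Sigma^{1/2}\zeta$, with prior $\gamma=\mathcal N(0,I)$ and variational law $q=\mathcal N(z,V)$ for $\zeta$. Then $m=\Sigma^{1/2}z$ and $Q=\Sigma^{1/2}V\Sigma^{1/2}$. Optimizing the Pólya-Gamma factors gives the Jaakkola-Jordan loss (*Durante and Rigon, 2019*),

$$\ell=\sum_j\ell_j,\qquad \ell_j=\log\big(2\cosh(c_j/2)\big)-\kappa_j\eta_j\ge0.$$

For every $\Sigma\succeq0$, define

$$f(n;\Sigma)=\max_{z,\,V\succ0}\{-\ell-\mathrm{KL}(q\|\gamma)\},\qquad F(\Sigma)=\mathbb Ef(n;\Sigma).$$

The KL term has compact sublevel sets and $\ell\ge0$. Thus the maximum is attained, and $f$ is continuous in $\Sigma$.

The optimal covariance factor has the form $\mathrm{InvWish}((M+\nu)\Sigma,M+\nu)$. Its mean precision is $\Sigma^{-1}$. Up to constants, its mean log-determinant is $\log\det\Sigma$ and its entropy is $\frac{N+1}2\log\det\Sigma$. The profiled ELBO is therefore, up to a constant,

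$$\mathcal L(\Sigma)=M\langle f(n;\Sigma)\rangle-\tfrac12\big(\nu\log\det\Sigma+\mathrm{tr}\,\psi\Sigma^{-1}\big).$$

Any local maximizer of $\mathcal L$ gives a fixed point, because Equations 1 and 2 are the first-order conditions in $(m,Q,\Sigma)$.

Since $\partial\ell_j/\partial\eta_j=-g_j$ and $\partial\ell_j/\partial Q_{jj}=\omega_j/2$, an optimal $q$ satisfies

$$z=\Sigma^{1/2}g,\qquad V=(I+B)^{-1},\qquad B:=\Sigma^{1/2}\Omega\Sigma^{1/2}.$$

These relations also hold at any fixed point. Define

$$\sigma_j=\sqrt{\Sigma_{jj}},\qquad h_j=\omega_jQ_{jj},\qquad k=\sum_jh_j=\mathrm{tr}(I-V)\le N.$$

Then $m^\top g=|z|^2$, $m_j^2\le\sigma_j^2|z|^2$ and $Q_{jj}\le\sigma_j^2$. Consequently,

$$\omega_j\ge\frac1{4+2c_j}\ge\frac1{4+2A+2\sigma_j\sqrt{1+|z|^2}}. \tag{8}$$

The exact negative log-likelihood of $n_j$ is $\lambda_j(x_j)=\log(2\cosh(x_j/2))-\kappa_jx_j$. Put $\ell_j^0=\lambda_j(\mu_j)$, so that $f(n;0)=-\sum_j\ell_j^0$. The function $\log\cosh(x/2)$ is convex in $x$, and it is concave in $x^2$ with slope at most $1/8$. Hence, for any Gaussian $q$,

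$$\lambda_j(\eta_j)+Q_{jj}/8\ \ge\ \ell_j\ \ge\ \mathbb E_q\lambda_j\ \ge\ \ell_j^0-m_j(n_j-p_j). \tag{9}$$

### Passage to long recordings

The next lemma follows the profile M-estimation approach of *Westling and McCormick, 2019*. We verify the required compactness directly.

**Lemma 1.** *Under Assumptions (1–2), $F$ and $\mathcal L$ attain their maxima. Almost surely, the global maximizers of $\mathcal L$ remain bounded, and all their limit points maximize $F$. At every maximizer of $F$, we have $\mathbb Ek=\mathbb E|z|^2$.*

*Proof.* Let $b_i$ be the eigenvalues of $B$. The largest is at least $\omega_j\sigma_j^2$, so

$$2\,\mathrm{KL}(q\|\gamma)=|z|^2+\sum_i\Big(\log(1+b_i)-\frac{b_i}{1+b_i}\Big)\ge|z|^2+\log(1+\omega_j\sigma_j^2)-1.$$

If $\sigma_j\ge1$, Equation 8 gives $\omega_j\sigma_j^2\ge\sigma_je^{-|z|^2/2}/(6+2A)$. Therefore

$$f(n;\Sigma)\le\frac12-\frac12\log\frac{\sigma_j}{6+2A}\qquad(\sigma_j\ge1). \tag{10}$$

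This shows that $F$ attains its maximum. The penalty in $\mathcal L$ is bounded below and diverges when an eigenvalue of $\Sigma$ tends to zero or infinity. Thus $\mathcal L$ also attains its maximum.

A maximizer of $\mathcal L$ satisfies $\langle f(n;\Sigma)\rangle\ge\langle f(n;\Sigma')\rangle-O(1/M)$ for each fixed $\Sigma'\succ0$. Boundedness follows from Equation 10. There are finitely many spike patterns, so almost surely $\langle f\rangle\to F$ uniformly on compact sets. By continuity, limit points maximize $F$.

Finally, at a maximizer of $F$, freeze $(z,V)$ for each pattern and replace $\Sigma$ by $e^{2t}\Sigma$. The resulting objective is maximal at $t=0$, where its derivative is $\mathbb E(|z|^2-k)$. ∎

## Appendix 1

### Proof of Theorem 1

With a probit link, private variance can be traded exactly for a change of scale, a redundancy familiar from parameter expansion (*Liu et al., 1998*). The following inequality shows that the logistic variational bound strictly favors one direction of this trade.

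**Lemma 2.** *Let $c>0$, $|\eta|\le c$ and $|\kappa|\le\frac12$. Put $\omega=\omega(c)$, $u=\phi(-c)$, $Q=c^2-\eta^2$ and $g=\kappa-\omega\eta$. Then*

$$\omega-\omega^2Q-g^2+\tfrac12(\omega Q-g\eta)\ \ge\ \Delta(c):=\omega-u^2-\tfrac12cu .$$

*Moreover, $\Delta(c)\ge c_0\min(c^2,1)/(1+c)$ for an absolute constant $c_0>0$, and $\Delta(c)+u\ge\omega/2$.*

*Proof of Lemma 2.* The left side equals

$$\omega-\omega^2c^2+\tfrac12\omega c^2-\kappa^2-2\kappa\eta\big(\tfrac14-\omega\big).$$

Since $\omega\le\frac14$, it is smallest when $\kappa=\frac12$ and $\eta=c$. Substituting $u=\frac12-\omega c$ then gives $\Delta(c)$. Next,

$$\frac{\Delta(c)}{u^2}=\frac{e^{2c}-1}{2c}-1-\frac{c(1+e^c)}2=\sum_{i\ge2}\frac{2^i-i(i+1)/2}{(i+1)!}\,c^i .$$

All coefficients are positive, so $\Delta>0$. Also $\Delta(c)\sim c^2/24$ at zero and $\Delta(c)\sim1/(2c)$ at infinity. The constant $c_0$ therefore exists by continuity.

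Finally, $u\le\frac12$ and $u/\omega=2c/(e^c-1)$ give

$$\Delta(c)+u\ge\omega-\tfrac12(c-1)u=\omega\Big(1-\frac{c(c-1)}{e^c-1}\Big).$$

Integrating $e^c\ge4c-2$ from zero gives $e^c-1\ge2c(c-1)$, which proves the last claim. ∎

Add the $(j,j)$ entry of Equation 5 to half the $(j,j)$ entry of Equation 6. On the left, use $m_j=\eta_j-a_j$, Lemma 2, and the identity $\langle g_ja_j\rangle=\mu_j\langle g_j\rangle$ from Equation 2. On the right, drop the negative terms containing $\nu$. This gives

$$\Gamma_j:=\langle\Delta(c_j)\rangle+\tfrac12\mu_j\langle g_j\rangle\le\frac{\psi_+}M\Big(|\Sigma^{-1}e_j|^2+\tfrac12|\Sigma^{-1}e_j|\Big).$$

We have $|\Sigma^{-1}e_j|^2\le\|\Sigma^{-1}\|/v_j$ and $|\Sigma^{-1}e_j|\le\|\Sigma^{-1}\|$. By Equation 7, $\Gamma_j\le\varepsilon_M(1/v_j+1/2)$. With $\bar v=\min(v_j,1)$, it follows that

$$\bar v\,\Gamma_j\le\tfrac32\varepsilon_M. \tag{11}$$

For part (a), a fitted baseline gives $\langle g_j\rangle=0$. In every frame,

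$$c_j^2\ge Q_{jj}\ge\frac1{(Q^{-1})_{jj}}\ge\frac1{1/4+1/v_j}\ge\tfrac45\bar v .$$

Lemma 2 and Jensen's inequality give $\Gamma_j\ge\frac45c_0\bar v/(1+\bar c_j)$. Equation 11 now proves (a).

For part (b), use $\langle g_j\rangle\le r_j-\langle u_j\rangle$ and $|\mu_j|\ge2$ to obtain

$$\Gamma_j\ge\langle\Delta(c_j)+u_j\rangle-\tfrac12|\mu_j|r_j\ge\tfrac12\big(\langle\omega_j\rangle-|\mu_j|r_j\big).$$

Convexity in $c^2$ gives $\langle\omega_j\rangle\ge\omega(\bar c_j)$, and Equation 11 proves (b). ∎

## Appendix 2

### Proof of Theorem 2

We measure the size of a covariance by $Y=\sum_j\min(\sigma_j^2,1)$. For any set $S$ of neurons, $m=\Sigma^{1/2}z$ and the Cauchy-Schwarz inequality give

$$\mathbb E\Big|\sum_{j\in S}m_j(n_j-p_j)\Big|\le\big(\mathbb E|z|^2\,\mathrm{tr}(\Sigma_{SS}C_{SS})\big)^{1/2}\le\Big(\mathbb E|z|^2\,\|C\|\sum_{j\in S}\sigma_j^2\Big)^{1/2}. \tag{12}$$

**Lemma 3.** *For every $\Sigma\succeq0$, with the first-order conditions for $q$ holding in each frame,*

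$$3\,\mathbb E|z|^2-2\,\mathbb Ek\le4\beta Y,\qquad \mathbb Ek\ge\frac Y{Y+4+2A+2\sqrt{1+\mathbb E|z|^2}}.$$

*The same inequalities hold for frame averages, with $\beta$ computed from the empirical law.*

*Proof of Lemma 3.* We first show that

$$m_jg_j-\tfrac12h_j\le\min\{m_j(n_j-p_j),\ (A+1)n_j+p_j\}. \tag{13}$$

Omit the index $j$. Since $h=\omega(c^2-\eta^2)$, we have $|\eta|\,\omega(c-|\eta|)\le h/2$.

Suppose that $m<0$. Then $\eta<0$, $|m|\le|\eta|$ and $\pi=u+\omega(c-|\eta|)$. Hence $mg\le mn+|m|u+h/2$. The first bound follows from $u\le\phi(\eta)\le p$. The second follows from $|m|u\le|m|e^{\mu-|m|}\le e^{\mu-1}\le p$.

Suppose that $m\ge0$. If $\eta\le0$, then $\pi\ge\frac12+\omega(|\eta|)\eta=\phi(\eta)\ge p$. If $\eta>0$, then $\pi\ge\frac12\ge p$. This proves the first bound. For the second, $mg\le An$ when $n=0$ or $\eta\le0$. When $n=1$ and $\eta>0$,

$$mg\le A+\eta(1-\pi)=A+\eta u+\eta\,\omega(c-\eta)\le A+1+h/2.$$

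Now sum Equation 13, using its first bound when $\sigma_j\le1$ and its second otherwise. For $S=\{j:\sigma_j\le1\}$, the right side of Equation 12 is at most $\frac14\mathbb E|z|^2+\|C\|Y$. Thus $\mathbb E|z|^2-\frac12\mathbb Ek\le\frac14\mathbb E|z|^2+\beta Y$, which is the first claim.

For the second claim, the eigenvalue formula $k=\sum_i b_i/(1+b_i)$ and Equation 8 give

$$k\ge\frac{\mathrm{tr}B}{1+\mathrm{tr}B},\qquad \mathrm{tr}B=\sum_j\omega_j\sigma_j^2\ge\frac Y{4+2A+2\sqrt{1+|z|^2}}.$$

The resulting lower bound on $k$ is convex in $|z|^2$, so Jensen's inequality applies. ∎

#### The collapsed limit

Let $\Sigma\to0$. Since $|g_j|\le1$, uniformly over spike patterns we have

$$m=O(\|\Sigma\|),\qquad Q=\Sigma+O(\|\Sigma\|^2),\qquad g_j=n_j-p_j+O(\|\Sigma\|).$$

Also $\mathrm{KL}(q\|\gamma)=\frac12g^\top\Sigma g+O(\|\Sigma\|^2)$. Expanding $\ell$ to first order in $(m,Q)$ gives

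$$F(\Sigma)=F(0)-\tfrac12\mathrm{tr}(K\Sigma)+O(\|\Sigma\|^2).$$

If $K\succ0$, zero is the unique maximizer of $F$ on a small closed ball of the positive semidefinite cone. By the argument of Lemma 1, the maximizers of $\mathcal L$ on this ball tend to zero. They are positive definite, so they are eventually interior local maximizers.

Now take any fixed points with $\Sigma\to0$, and put $Z=(\sqrt M\Sigma)^{-1}$. The left side of Equation 5 tends to $K$, while $\Sigma^{-1}/M\to0$ by Equation 7. Hence $Z\psi Z\to K$, which forces $K\succeq0$. Taking positive square roots gives

$$\psi^{1/2}Z\psi^{1/2}\to(\psi^{1/2}K\psi^{1/2})^{1/2}.$$

When $K\succ0$, inversion yields Equation 3. This proves (a).

#### Collapse of every fixed point

The hypothesis of (b) implies $\|C\|<1/(4+2A)\le\omega(A)$, so $K\succ0$. At any sequence of fixed points, Equation 7 and the trace of Equation 6 give $\langle k\rangle-\langle|z|^2\rangle\to0$. Apply Lemma 3 to frame averages, using $k\le N$, $Y\le N$ and $2\sqrt{1+N}\le N+2$. We obtain

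$$\frac Y{2(N+A+3)}\le\langle k\rangle+o(1)\le4\beta Y+o(1).$$

The hypothesis forces $Y\to0$, and hence $\Sigma\to0$. Part (a) completes the proof. ∎

## Appendix 3

### Proof of Theorem 3

By Lemma 1, it suffices to study maximizers of $F$. Put $L=A^b$. Throughout, $A$ is large and implied constants depend only on $\tau$ and $b$. For a set $U$ of neurons, let $\mathcal D(U)\le\mathcal D$ be the divergence of the law of $n_U$ from $\mathrm{Bernoulli}(p)^{\otimes U}$.

The bound $\phi(x)\le e^x$ gives $\mathbb En_j\le e^{\tau/2-A}$ and, for $i\ne j$, $\mathbb En_in_j\le e^{2\tau-2A}$. Consequently,

$$\|C\|=O(e^{-A}+Ne^{-2A}),\qquad \beta=O(Le^{-A}),\qquad \mathbb E\ell_j^0=O(Ae^{-A}),\qquad -F(0)=O(L^2).$$

#### A nonzero maximizer involves many neurons

Let $\Sigma\ne0$ maximize $F$. From $F(\Sigma)\ge F(0)$, Lemma 1 and Equation 10,

$$\mathbb E(\ell+|z|^2+k)=O(L^2),\qquad \max_j\sigma_j\le e^{O(L^2)}. \tag{14}$$

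Lemmas 1 and 3 give $Y/(Y+O(L))\le4\beta Y$. Since $Y>0$,

$$N\ge Y\ge\frac1{4\beta}-O(L)\ge\frac{3e^A}{L^2}.$$

Let $J$ consist of the $\lceil e^A/L^2\rceil$ neurons with the largest $\sigma_j$, and put $\sigma_*=\min_{j\in J}\sigma_j$. The inequality $Y\le|J|+N\sigma_*^2$ implies $\sigma_*\ge L^{-2}$. Divide the remaining neurons into

$$S=\{j\notin J:\sigma_j<L^{-2}\},\qquad U=\{j\notin J:\sigma_j\ge L^{-2}\}.$$

The expected gain $\mathbb E\sum_j(\ell_j^0-\ell_j)$ over $J$ is at most $O(|J|Ae^{-A})=O(1)$. By Equations 9 and 12, the gain over $S$ is at most $O((L^2\cdot Le^{-A}\cdot NL^{-4})^{1/2})=O(1)$. Therefore

$$F(\Sigma)-F(0)\le\mathbb E\Big[\sum_{j\in U}(\ell_j^0-\ell_j)-\mathrm{KL}(q\|\gamma)\Big]+O(1). \tag{15}$$

#### Comparison with a subprobability distribution

With $x=\mu+\Sigma^{1/2}\zeta$, define

$$W(\zeta)=\frac1{|J|}\sum_{j\in J}\frac{(x_j-\mu_j)^2}{\sigma_j^2},\qquad \widetilde P(n_U)=\frac12\int W^{-1/4}\exp\Big(-\sum_{j\in U}\lambda_j(x_j)\Big)\,d\gamma .$$

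The factor $W^{-1/4}$ will serve to exclude very large variances. Under $\gamma$, $W$ is an average of squared standard normal variables. Convexity gives $\int W^{-1/4}d\gamma\le\mathbb E|\xi|^{-1/2}<2$, so $\widetilde P$ has total mass at most one. Gibbs' inequality then gives $\mathbb E[\log\widetilde P(n_U)+\sum_{j\in U}\ell_j^0]\le\mathcal D(U)$.

Define the gap

$$G=\log\widetilde P(n_U)+\sum_{j\in U}\ell_j+\mathrm{KL}(q\|\gamma).$$

Equation 15 implies

$$F(\Sigma)-F(0)\le\mathcal D(U)-\mathbb EG+O(1). \tag{16}$$

For any nondegenerate Gaussian $q'$, two applications of Jensen's inequality give

$$\log\widetilde P(n_U)\ge-\sum_{j\in U}\mathbb E_{q'}\lambda_j-\mathrm{KL}(q'\|\gamma)-\tfrac14\log\mathbb E_{q'}W-\log2. \tag{17}$$

Taking $q'=q$ and using Equation 9 shows that $G\ge-\frac14\log(1+|z|^2)-\log2$ in every frame.

Call a frame *typical* if $\ell+|z|^2+k\le L^4$. By Equation 14, atypical frames have probability $O(L^{-2})$. Their contribution to $\mathbb EG$ is at least $-\frac14\log(1+\mathbb E|z|^2)-\log2=-O(\log A)$.

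#### Widening the variational posterior

In a typical frame, put $\delta=L^{-10}$ and take $q'=\mathcal N(z,V')$ with

$$V'=V+\delta^2\sigma_*^{-2}(I-V)+\delta^2zz^\top .$$

The next lemma shows that this widening costs almost no likelihood.

**Lemma 4.** *In every typical frame, $\sum_{j\in U}\mathbb E_{q'}\lambda_j\le\sum_{j\in U}\ell_j+O(1)$.*

*Proof of Lemma 4.* Let $j\in U$. Passing from $q$ to $q'$ adds independent centered Gaussian noise to $x_j$. Since $\sigma_j\le\sigma_*$, its variance $w$ is at most $\delta^2(1+m_j^2)$.

Set $y=2\kappa_jx_j$, with mean $\bar y=2\kappa_j\eta_j$. Then $\lambda_j=\lambda(y):=\log(1+e^{-y})$, and $|\lambda'|\le\min(1,\lambda)$. Also $\ell_j\ge(c_j-\bar y)/2$. We distinguish three cases.

*Case 1: $|\eta_j|\le4A$.* Here $\sqrt w\le6A\delta$. From $\lambda(y+t)\le e^{|t|}\lambda(y)$ and Equation 9, we get $\mathbb E_{q'}\lambda_j\le(1+O(A\delta))\ell_j$.

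In the other two cases $|\eta_j|>4A$, so $|m_j|\le\frac54|\eta_j|$ and $w\le2\delta^2\eta_j^2$.

*Case 2: $|\eta_j|>4A$ and $\ell_j\ge\sqrt\delta\,|\eta_j|$.* Since $\lambda$ is 1-Lipschitz, $\mathbb E_{q'}\lambda_j\le\ell_j+\sqrt w\le(1+2\sqrt\delta)\ell_j$.

*Case 3: $|\eta_j|>4A$ and $\ell_j<\sqrt\delta\,|\eta_j|$.* Now $c_j-\bar y<2\sqrt\delta\,|\eta_j|$. This forces $\bar y=|\eta_j|$ and $Q_{jj}\le5\sqrt\delta\,\eta_j^2$. Under $q'$, the variance of $y$ is thus at most $6\sqrt\delta\,\bar y^2$. Using $\lambda(y)\le e^{-\bar y/2}+(\bar y/2-y)_+$ and the Gaussian tail bound,

$$\mathbb E_{q'}\lambda_j\le e^{-2A}+\bar y\,e^{-L^5/48}\le2e^{-2A}.$$

The last step uses $\bar y\le A+\sigma_j|z|\le e^{O(L^2)}$, from Equation 14.

Summing over $j$, the total increase is $O(\sqrt\delta\,L^4+Ne^{-2A})=O(1)$. ∎

The widening does increase entropy. Define

$$H=V^{-1/2}(V'-V)V^{-1/2}=\delta^2\sigma_*^{-2}B+\delta^2V^{-1/2}zz^\top V^{-1/2}.$$

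Since $\mathrm{tr}(V'-V)=\delta^2(k/\sigma_*^2+|z|^2)=O(1)$, we have

$$\mathrm{KL}(q\|\gamma)-\mathrm{KL}(q'\|\gamma)=\tfrac12\log\det(I+H)-O(1).$$

Equation 17 and Lemma 4 now give, in every typical frame,

$$G\ge\tfrac12\log\det(I+H)-\tfrac14\log\mathbb E_{q'}W-O(1). \tag{18}$$

#### Bounding the gap

In a typical frame, set

$$\Theta=\frac1{|J|}\sum_{j\in J}\omega_j\big(\sigma_j^2/\sigma_*^2+m_j^2\big).$$

Since $z^\top V^{-1}z\ge z^\top Bz=m^\top\Omega m$, we have $\det(I+H)\ge\mathrm{tr}H\ge\delta^2|J|\Theta$.

To bound $\Theta$ below, note that at most $k\le L^4$ neurons have $h_j>1$. For any other neuron, $Q_{jj}\le1/\omega_j\le4+2c_j$. This gives $c_j\le|\eta_j|+4\le A+|m_j|+4$, and hence $\omega_j(1+m_j^2)\ge1/(14+2A)$. At least half the neurons of $J$ satisfy this bound, so

$$\Theta\ge\frac1{28+4A}.$$

For $j\in J$, Equation 8 and $\sigma_j\ge\sigma_*\ge L^{-2}$ give $1/(\omega_j\sigma_j^2)=O(L^3/\sigma_*)$. The definition of $V'$ therefore yields

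$$\mathbb E_{q'}W\le\frac1{|J|}\sum_{j\in J}\frac{h_j+2\omega_j(\sigma_j^2/\sigma_*^2+m_j^2)}{\omega_j\sigma_j^2}=O\Big(\frac{L^3\Theta}{\sigma_*}\Big),$$

where we used $k/|J|\le\Theta$. Substituting into Equation 18,

$$G\ge\frac A2+\frac14\log\Theta+\frac14\log\sigma_*-O(\log A)\ge\frac A2+\frac14\log(L^2\sigma_*)-O(\log A).$$

Recall that $L^2\sigma_*\ge1$ and that atypical frames have probability $O(L^{-2})$. Averaging gives

$$\mathbb EG\ge\frac A2+\frac18\log(L^2\sigma_*)-O(\log A). \tag{19}$$

#### Below the threshold

Equations 16 and 19 show that a nonzero maximizer requires $\mathcal D\ge A/2-O(\log A)$. Under the hypothesis of (a), with $C_1$ large enough, zero is therefore the unique maximizer of $F$. Lemma 1 gives $\Sigma\to0$.

Put $t=\|C\|/\omega(A)=O(A^{b+1}e^{-A})$. Then $(1-t)\omega(A)I\preceq K\preceq\omega(A)I$, so Theorem 2(a) applies. Operator monotonicity of the square root gives

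$$\psi^{1/2}\preceq\sqrt{\omega(A)}\,X\preceq(1-t)^{-1/2}\psi^{1/2}.$$

Thus $\sqrt{\omega(A)}X-\psi^{1/2}$ is positive semidefinite, and its diagonal entries are $O(t)$ times those of $\psi^{1/2}$. Its $(i,j)$ entry is consequently $O(t)\sqrt{(\psi^{1/2})_{ii}(\psi^{1/2})_{jj}}$. The two correlation matrices therefore differ by $O(t)$ in every entry.

In an equicorrelated population, the spikes are independent $\mathrm{Bernoulli}(\bar p(\xi))$ variables given the shared input $\xi$. Convexity of the KL divergence gives

$$\mathcal D(U)\le|U|\,d\qquad\text{for every set }U. \tag{20}$$

In particular $\mathcal D\le Nd$, which completes (a).

#### Above the threshold

We first bound $F(\mathbf 1\mathbf 1^\top)$ below. Since $f$ is a maximum, a trial choice of $q$ may depend on $\xi$. Let $\theta=\phi^{-1}(\bar p(\xi))+A$, and choose

$$z=\frac{\theta}{\sqrt N}\mathbf 1,\qquad V=I-\Big(1-\frac1N\Big)\frac{\mathbf 1\mathbf 1^\top}N .$$

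Then $\phi(\eta_j)=\bar p(\xi)$, $Q_{jj}=1/N$ and $\mathrm{KL}(q\|\gamma)\le\frac12(\theta^2+\log N)$.

Shifting the argument of $\phi$ or $1-\phi$ by $y$ changes its value by a factor between $e^{-|y|}$ and $e^{|y|}$. Hence $|\theta|\le\sqrt\tau|\xi|+O(1)$, so $\mathbb E\theta^2=O(1)$. Moreover, $\mathbb E[\ell_j^0-\lambda_j(\eta_j)]=d$. The first inequality in Equation 9 gives

$$F(\mathbf 1\mathbf 1^\top)-F(0)\ge Nd-\tfrac12\log N-O(1)\ge Nd-\frac A2-O(\log A). \tag{21}$$

Under the hypothesis of (b), this is positive, so every maximizer $\Sigma$ of $F$ is nonzero. Equations 16, 20 and 21 imply

$$(N-|U|)\,d+\mathbb EG\le\frac A2+O(\log A).$$

Combining this with Equation 19 and $Nd\ge A/2$, we obtain

$$1-\frac{|U|}N=O\Big(\frac{\log A}A\Big),\qquad \sigma_*\le A^{O(1)},\qquad \mathbb EG\le\frac A2+O(\log A). \tag{22}$$

We now use Equation 18 a second time. In a typical frame, $\mathbb E_{q'}W\le2+2|z|^2\le A^{O(1)}$. By Equations 8 and 22, also $\omega_j\ge A^{-O(1)}$ for all $j\in U$. Hence there is a number $\epsilon\ge A^{-O(1)}$, the same in all typical frames, such that

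$$\det(I+H)\ge\det(I+\delta^2\sigma_*^{-2}B)\ge\det(I+\epsilon\Sigma_{UU}).$$

Averaging Equation 18 and using the last part of Equation 22 gives

$$\log\det(I+\epsilon\Sigma_{UU})\le\frac{A+O(\log A)}{1-O(L^{-2})}=A+O(\log A).$$

This determinant is at least the sum of the $2\times2$ principal minors of $\epsilon\Sigma_{UU}$. With $R=\mathrm{corr}(\Sigma_{UU})$, these minors equal $\epsilon^2\sigma_i^2\sigma_j^2(1-R_{ij}^2)$. Since $\sigma_j\ge L^{-2}$ on $U$,

$$\sum_{i<j,\ i,j\in U}(1-R_{ij}^2)\le A^{O(1)}e^A .$$

Because $N\ge e^A/L^2$, the right side is at most a fraction $A^{O(1)}e^{-A}$ of the number of pairs. By Equation 22, all but a fraction $O(\log A/A)$ of pairs lie within $U$. Thus

$$\frac1{N(N-1)}\sum_{i\ne j,\ i,j\in U}R_{ij}^2\ge1-O\Big(\frac{\log A}A\Big).$$

By Lemma 1, every subsequence of global ELBO maximizers has a further subsequence converging to such a $\Sigma$. Its variances on $U$ are positive, so $\widehat R_{ij}\to R_{ij}$ for $i,j\in U$ along that subsequence. This proves (b).

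#### The critical population size

As $A\to\infty$, the quantity $e^A\bar p(\xi)$ increases to $\Lambda=\exp(\sqrt{\tau\rho}\,\xi+\tau(1-\rho)/2)$. The KL divergence in the definition of $d$, multiplied by $e^A$, therefore tends to $\Lambda\log\Lambda-\Lambda+1$. It is bounded by $e^A(\bar p-p)^2/(p(1-p))=O(1+\Lambda^2)$. Dominated convergence gives

$$e^Ad\to\mathbb E[\Lambda\log\Lambda-\Lambda+1]=1+e^{\tau/2}\Big(\frac{\tau(1+\rho)}2-1\Big)=\iota .$$

The limit is positive because $\Lambda\ne1$ almost surely. Since $p\sim e^{-A}$, Equation 4 follows. ∎
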